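# Isoperimetric limits on offset-free setpoint tracking using bounded neural network controllers

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we determine how large a set of references a linear plant can track under a fixed integrator and a bounded state-feedback neural network, an architecture analyzed by Pauli et al. (2020). We show that a continuously differentiable controller that makes every reference in a compact set locally exponentially stable has amplitude at least $\gamma/h$. Here, $\gamma$ is an explicit constant of the loop and $h$ is the Cheeger constant of the set, scaled by the integrator gain. Networks with tanh activations come arbitrarily close to this bound if a necessary determinant condition holds and the plant is controllable, either with one output or with all controllability indices at least two and one at least four. Under the same assumptions, we compare the best network that the linear matrix inequalities of Pauli et al. can certify with the best network overall. At equal amplitude, an interval of scalar references cannot be enlarged at all, and an ellipsoid can be dilated by at most $\pi$. For centrally symmetric convex sets in $m$ dimensions, the worst-case factor is of order $\sqrt m$. Finally, we give a plant outside these assumptions for which the factor is infinite.

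## 1. Introduction

Neural network (NN) controllers are often trained as state-feedback laws with bounded output, e.g., by imitating a constrained model predictive controller. Adding an integrator removes the steady-state offset and lets one network serve many setpoints. However, each new reference moves the operating point of the network, and a bounded function cannot keep a nonzero slope over an arbitrarily long distance. One therefore expects a limit on the set of references that such a loop can track.

Pauli et al. (2020) extended the analysis of Yin et al. (2020) to this architecture. Their third theorem gives linear matrix inequalities (LMIs) that certify a whole ellipsoid of references, on which they build a reference governor. Since then, stability tests for NN loops have been sharpened using dynamic multipliers (Pauli et al., 2021) and polynomial Lyapunov functions (Korda, 2021). Gokhale et al. (2026) give LMIs for integral control of contracting networks, and Calafiore and El Ghaoui (2026) separate the performance of NN and linear controllers. These works leave open how far a certified set of references is from the largest one that can be tracked. We are not aware of an earlier answer to this question.

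In this paper, we give three main theorems. First, we bound from below the amplitude of every continuously differentiable state-feedback controller that stabilizes a given set of references. The bound concerns the loop itself, so no better stability test can overcome it. Second, we show that the bound is exact under a necessary determinant condition and a controllability condition, which is generic if there is one output or there are more than three states per output. Third, under the same conditions, we determine up to absolute constants what the LMIs of Pauli et al. (2020) lose on ellipsoids and, in the worst case, on symmetric convex sets.

Several ingredients are classical. Lemma 2 is a multivariable form of the relation between closed-loop poles and the velocity constant (Truxal, 1955). Lemma 1 is the continuous max-flow min-cut theorem (Strang, 1983; Grieser, 2006). We realize a family of gains as in extended linearization (Baumann and Rugh, 1986), and Lemma 3 uses minimal polynomial bases (Forney, 1975). Our contribution is to read Truxal's relation as a constraint on the divergence of the network, and to prove that this single scalar constraint is the only obstruction.

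Section 2 fixes the setting. Section 3 contains the three theorems, Section 4 gives examples, and Section 5 concludes.

## 2. Setpoint tracking with bounded networks

In this section, we define the two quantities that we compare. The norm $\|\cdot\|$ is Euclidean, $\|e\|_P^2=e^\top Pe$, a prime denotes a derivative or Jacobian, and $\|\kappa\|_\infty=\sup_x\|\kappa(x)\|$ is the *amplitude* of $\kappa$.

### 2.1. Problem setting

We consider the loop
$$x_{k+1}=Ax_k+B\big(k_\xi\xi_k+\kappa(x_k)\big),\qquad \xi_{k+1}=\xi_k+r-Cx_k,$$
with $x_k\in\mathbb R^n$, $\xi_k,r\in\mathbb R^m$, and a $C^1$ map $\kappa:\mathbb R^n\to\mathbb R^m$. As in Pauli et al. (2020), the gain $k_\xi$ is fixed and invertible, and $\begin{bmatrix}A-I&B\\C&0\end{bmatrix}$ is nonsingular. Each reference then has a unique steady state, whose plant part is $x_*=Mr$ with $CM=I$. We set $\tilde n=n+m$ and
$$J(K)=\begin{bmatrix}A+BK&Bk_\xi\\-C&I\end{bmatrix},\qquad \tilde A=J(0),\qquad \tilde B=\begin{bmatrix}B\\0\end{bmatrix}.$$

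We say that $\kappa$ *holds* a nonempty compact set $\mathcal R\subset\mathbb R^m$ if the steady state of every $r\in\mathcal R$ is locally exponentially stable. Equivalently, $J(\kappa'(Mr))$ is Schur stable for all $r\in\mathcal R$. The first quantity of interest is
$$a_*(\mathcal R)=\inf\{\|\kappa\|_\infty\mid \kappa\in C^1\text{ holds }\mathcal R\}.$$
The amplitude refers to the network output and not to the total plant input. We treat state feedback because, for output error feedback, local stability does not depend on $r$ (Pauli et al., 2020).

### 2.2. The certificate for a range of references

Let $\kappa$ be a feed-forward tanh network whose first weight matrix has rows $W_j^0$, and let
$$\mathcal E=\{r\mid (r-r_0)^\top Q(r-r_0)\le1\},\qquad Q\succ0.$$
The input of the $j$-th neuron of the first layer is restricted to an interval of radius $d_j$ around its value at $Mr_0$. These intervals are propagated through the network. We let $\alpha_j,\beta_j$ be the extreme values of $\tanh'$ on the interval of neuron $j$. Pauli et al. (2020) introduce these bounds for chords through the nominal steady state. Their argument for $r\ne r_0$ needs them for other chords as well, so we use slopes.

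Let $e$ be an increment of $(x,\xi)$ and $w$ an increment of all neuron outputs. The weights determine the increments $v$ of the neuron inputs and $u$ of the network output as linear functions of $(e,w)$. The LMIs of Pauli et al. (2020, Section 3.3) ask for $P\succ0$ and $\lambda_j\ge0$ such that
$$\|\tilde Ae+\tilde Bu\|_P^2-\|e\|_P^2+2\sum_j\lambda_j(w_j-\alpha_jv_j)(\beta_jv_j-w_j)<0\quad\forall (e,w)\neq0,\tag{1a}$$
and, for each neuron of the first layer,
$$[W_j^0\ \ 0]\,P^{-1}[W_j^0\ \ 0]^\top+W_j^0MQ^{-1}(W_j^0M)^\top\le d_j^2 .\tag{1b}$$

These conditions imply that $\kappa$ holds $\mathcal E$. Indeed, for $r\in\mathcal E$, (1b) places all neuron inputs at $Mr$ in their intervals. Inserting the linearized network into (1a) then gives
$$J(\kappa'(Mr))^\top P\,J(\kappa'(Mr))\prec P\qquad\forall r\in\mathcal E.\tag{2}$$

We define $a_{\rm LMI}(\mathcal R)$ as the infimum of $\|\kappa\|_\infty$ over all tanh networks that satisfy (1) for some $d$ and some $\mathcal E\supseteq\mathcal R$. Thus $a_*\le a_{\rm LMI}$. Replacing $\kappa(x)$ by $c\kappa(x/c)$ shows that both quantities scale linearly under dilations of $\mathcal R$. Their ratio is hence the factor by which $\mathcal R$ can be dilated, at equal amplitude, once (1) is no longer required.

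### 2.3. The Cheeger constant

For a bounded open set $U\subset\mathbb R^m$, let
$$h(U)=\inf_f\frac{\int\|\nabla f\|}{\int|f|},$$
where $f\neq0$ is Lipschitz with compact support in $U$. This is the Cheeger constant, i.e., the infimal ratio of perimeter to volume among subsets of $U$ (Grieser, 2006). For compact $\Omega$, we set $h(\Omega)=\sup_{U\supset\Omega}h(U)\in(0,\infty]$.

**Lemma 1.** *Let $\Omega\subset\mathbb R^m$ be compact.*

*(i) If $g$ is a $C^1$ vector field with $\operatorname{div}g\ge c>0$ on $\Omega$, then $\|g\|_\infty\ge c/h(\Omega)$.*

*(ii) If $a>0$ and $|c|<a\,h(\Omega)$, there is a smooth $g$ with $\|g\|_\infty<a$ and $\operatorname{div}g=c$ on $\Omega$.*

**Proof.** (i) For $0<c'<c$, we have $\operatorname{div}g>c'$ on some $U\supset\Omega$. Every admissible $f$ satisfies
$$c'\int|f|\le\int|f|\operatorname{div}g\le\|g\|_\infty\int\|\nabla f\|.$$
Hence $c'\le\|g\|_\infty h(U)\le\|g\|_\infty h(\Omega)$.

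(ii) Choose $U\supset\Omega$ with $|c|<a\,h(U)$. On the gradients of admissible functions, the functional $\nabla f\mapsto-c\int f$ has $L^1$-dual norm less than $a$. By the Hahn–Banach theorem, it is represented by an essentially bounded field $g_0$ with $\|g_0\|_\infty<a$. Then $\operatorname{div}g_0=c$ on $U$ in the sense of distributions. Convolving $g_0$ with a mollifier of small support yields $g$. ∎

## 3. Limits on the set of references

In this section, we prove the lower bound, show that it is exact, and compare it with the certificate (1). The matrix $I-\tilde A$ is invertible by our standing assumptions. We define
$$\delta=\det(I-\tilde A),\qquad \tau=\operatorname{tr}(I-\tilde A)^{-1},$$
and, if $0<\delta<2^{\tilde n}$,
$$\Theta=\Big(\frac{\tilde n}2,\ \frac{\tilde n-1}2+\frac{2^{\tilde n-1}}\delta\Big),\qquad \gamma=\operatorname{dist}(\tau,\Theta).$$

### 3.1. A lower bound for all plants

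Let $p_K$ denote the characteristic polynomial of $J(K)$.

**Lemma 2.** *For every $K$,*
$$p_K(1)=\delta,\qquad p_K'(1)/p_K(1)=\tau-\operatorname{tr}(k_\xi^{-1}KM).\tag{3}$$
*If $J(K)$ is Schur stable, then $0<\delta<2^{\tilde n}$ and $p_K'(1)/p_K(1)\in\Theta$.*

**Proof.** We have
$$I-J(K)=(I-\tilde A)(I+E),\qquad E=\begin{bmatrix}0&0\\k_\xi^{-1}K&0\end{bmatrix},\qquad E^2=0.$$
Thus $p_K(1)=\delta$ and $(I-J(K))^{-1}=(I-E)(I-\tilde A)^{-1}$. The upper right block of $(I-\tilde A)^{-1}$ is $M$, so taking traces gives (3).

Let the eigenvalues $z_i$ of $J(K)$ lie in the open unit disc. Then $\delta=\prod_i|1-z_i|\in(0,2^{\tilde n})$. The numbers $s_i=2\operatorname{Re}\,(1-z_i)^{-1}$ satisfy $s_i>1$ and $\prod_i s_i\le2^{\tilde n}/\delta$. Since $\tilde n\ge2$,
$$0<\sum_i(s_i-1)<\prod_is_i-1\le 2^{\tilde n}/\delta-1.$$
The claim follows from $p_K'(1)/p_K(1)=\frac12\sum_is_i$. ∎

**Theorem 1.** *Suppose that a $C^1$ controller $\kappa$ holds $\mathcal R$. Then $0<\delta<2^{\tilde n}$ and*
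$$\|\kappa\|_\infty\ge\frac{\gamma}{h(k_\xi\mathcal R)}.$$

**Proof.** The field $g(v)=\kappa(Mk_\xi^{-1}v)$ satisfies $\operatorname{div}g(k_\xi r)=\operatorname{tr}(k_\xi^{-1}\kappa'(Mr)M)$. By Lemma 2, $0<\delta<2^{\tilde n}$ and $\tau-\operatorname{div}g\in\Theta$ on $k_\xi\mathcal R$. If $\gamma>0$, then $\tau$ lies on one side of $\Theta$. One of the fields $\pm g$ therefore has divergence at least $\gamma$ on all of $k_\xi\mathcal R$, and Lemma 1(i) applies. ∎

In words, stability requires a flux of $\gamma$ per unit volume of scaled references, and a bounded network can carry only a limited flux through the boundary.

### 3.2. Exactness of the bound

Theorem 1 uses one scalar consequence of the stability of an $\tilde n\times\tilde n$ matrix. We now show that nothing else matters under the following assumption.

**Assumption 1.** We have $0<\delta<2^{\tilde n}$, the pair $(A,B)$ is controllable, and either $m=1$ or
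$$\operatorname{rank}[B\ \ AB]=2m\quad\text{and}\quad\operatorname{rank}[B\ \ AB\ \ A^2B]<n.$$

The condition on $\delta$ is necessary for holding even one reference. The rank conditions say that the controllability indices $\nu_1\le\dots\le\nu_m$ satisfy $\nu_1\ge2$ and $\nu_m\ge4$. They hold generically if $n>3m$. They also hold for every controllable plant once its inputs are delayed by three samples.

**Theorem 2.** *Suppose Assumption 1 holds. Then, for every nonempty compact $\mathcal R\subset\mathbb R^m$,*
$$a_*(\mathcal R)=\frac{\gamma}{h(k_\xi\mathcal R)}.$$
*The infimum is unchanged if $\kappa$ is restricted to tanh networks with three hidden layers.*

Lemma 1(ii) will supply the values of $\kappa$ on the steady states. This fixes the whole matrix $\kappa'(Mr)M$, of which we control only one trace. The main task is to complete this matrix to a stabilizing gain, continuously in $r$. We reduce the task to the following interpolation problem.

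**Lemma 3.** *Let $m\ge2$, let $R_0,R_1\in\mathbb R^{m\times m}$ be invertible, and let $\mathcal Y\subset\mathbb R^{m\times m}$ be compact. There is a real polynomial matrix $R(t)$, with coefficients continuous in $Y\in\mathcal Y$, such that*
$$R(0)=R_0,\qquad R'(0)=Y,\qquad R(1)=R_1,\qquad \deg\det R\le2.$$
*Its first $m-1$ columns have degree at most $3$ and its last column has degree at most $5$.*

**Proof.** The quadratic $H(t)=R_0+Yt+(R_1-R_0-Y)t^2$ meets the three interpolation conditions. They are preserved if we add multiples of $\chi(t)=t^2(t-1)$. We write $H=[H_1\ \ \eta]$, where $\eta$ is the last column. The matrices $H_1(0)$ and $H_1(1)$ have full column rank and do not depend on $Y$.

*Step 1.* We choose $Z\in\mathbb R^{m\times(m-1)}$ such that $Z$, $H_1(0)+\sigma Z$ and $H_1(1)+\sigma Z$ have full column rank for all $\sigma\in\mathbb C$. To see that this is possible, fix $X$ of full column rank. By elimination, the complex matrices $Z$ for which $\sigma_0X+\sigma_1Z$ loses rank for some $(\sigma_0,\sigma_1)\ne0$ form an algebraic set. This set is proper: in a basis with $X=\begin{bmatrix}I\\0\end{bmatrix}$, it does not contain $\begin{bmatrix}0\\I\end{bmatrix}$. Two proper algebraic sets cannot cover all real matrices.

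*Step 2.* For large $T$, the matrix
$$V(t)=H_1(t)+T\chi(t)Z$$
has full column rank for all $t\in\mathbb C$ and $Y\in\mathcal Y$. Otherwise, there are sequences $T\to\infty$, $t$, $Y$ and unit vectors $c$ with $V(t)c=0$. Since $Z$ has full column rank, $T|\chi(t)|\le\text{const}\cdot(1+|t|^2)$. As $\chi$ is cubic, a subsequence has $t\to t_0\in\{0,1\}$, $T\chi(t)\to\sigma\in\mathbb C$ and $c\to c_0\ne0$. Then $(H_1(t_0)+\sigma Z)c_0=0$, which contradicts Step 1. We fix such a $T$.

*Step 3.* Consider the linear map $\zeta\mapsto\det[V\ \ \zeta]$ from vector polynomials of degree at most $2$ to scalar polynomials of degree at most $3m-1$. Both spaces have dimension $3m$. If $\det[V\ \ \zeta]=0$, then $\zeta=Vc$ for a rational vector $c(t)$. By Step 2, $c$ has no poles, so it is a polynomial. The leading coefficient $TZ$ of $V$ has full column rank, so $c\neq0$ would give $\deg\zeta\ge3$. Hence the map is injective, and thus bijective.

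*Step 4.* Division with remainder gives $\det[V\ \ \eta]=\chi f+f_0$ with $\deg f\le3m-4$ and $\deg f_0\le2$. Let $\zeta$ be the unique solution of $\det[V\ \ \zeta]=-f$ from Step 3. It is continuous in $Y$. The matrix $R=[V\ \ \ \eta+\chi\zeta]$ has determinant $f_0$ and all the required properties. ∎

**Lemma 4.** *Suppose Assumption 1 holds, and let $\theta\in\Theta$. Let $\mathcal G$ be a compact set of matrices $G\in\mathbb R^{m\times m}$ with $\tau-\operatorname{tr}(k_\xi^{-1}G)=\theta$. Then there is a continuous map $G\mapsto K(G)$ on $\mathcal G$ such that $K(G)M=G$ and $J(K(G))$ is Schur stable.*

**Proof.** We use the controller form (Kailath, 1980, Section 6.4). In a suitable state basis,
$$(zI-A)\Psi(z)=BD(z),\qquad \Psi(z)=\operatorname{blkdiag}\big([1\ \ z\ \cdots\ z^{\nu_j-1}]^\top\big).$$
Here, $D(z)=D_h\operatorname{diag}(z^{\nu_j})+D_l\Psi(z)$ with $D_h$ invertible, and $\det D(z)=\det D_h\det(zI-A)$. A Schur complement yields
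$$p_K(z)=\frac{\det\Phi_K(z)}{\det D_h},\qquad \Phi_K(z)=(z-1)\big(D(z)-K\Psi(z)\big)+k_\xi C\Psi(z).$$
In particular, $C\Psi(1)$ is invertible because $\delta\neq0$.

The product $K\Psi$ ranges over all polynomial matrices with column degrees below $\nu_j$. Hence $K\mapsto\Phi_K$ is an affine bijection onto the polynomial matrices $\Phi$ that have column degrees $\nu_j+1$, leading column coefficients $D_h$, and $\Phi(1)=k_\xi C\Psi(1)$. The columns of $\Psi(1)$ are steady states of the plant, so $\Psi(1)=MC\Psi(1)$ and
$$\Phi_K'(1)=\Phi_0'(1)-KM\,C\Psi(1).$$
Prescribing $KM$ is therefore the same as prescribing $\Phi'(1)$.

Next, we fix $\rho\in(0,1)$ with
$$1<\theta-\frac{\tilde n-2}{1+\rho}<\frac12+\frac{2(1+\rho)^{\tilde n-2}}\delta.\tag{4}$$
This is possible because (4) reads $\theta\in\Theta$ at $\rho=1$. We substitute
$$\Phi(z)=R(t)\operatorname{diag}\big((z+\rho)^{\nu_j+1}\big),\qquad t=\frac{z-1}{z+\rho}.$$
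This is a linear bijection of the polynomial matrices with column degrees at most $\nu_j+1$. The conditions on $\Phi$ translate as follows:

- The condition on the leading coefficients becomes $R(1)=D_h$.
- The condition on $\Phi(1)$ becomes $R(0)=R_0$, with $R_0$ fixed and invertible.
- The condition $KM=G$ becomes $R'(0)=Y(G)$, with $Y$ affine.

For $m\ge2$, we take $R$ from Lemma 3, which is admissible since $\nu_1\geq2$ and $\nu_m\ge4$. For $m=1$, we take the quadratic interpolant. Either choice defines a continuous $K(G)$ with $K(G)M=G$ and $\deg\det R\le2$. Consequently,
$$p_{K(G)}(z)=(z+\rho)^{\tilde n-2}q(z)$$
with a real monic quadratic $q$. By (3),
$$q(1)=\frac{\delta}{(1+\rho)^{\tilde n-2}}>0,\qquad \frac{q'(1)}{q(1)}=\theta-\frac{\tilde n-2}{1+\rho}.$$
The two inequalities in (4) are exactly $q(0)<1$ and $q(-1)>0$. Together with $q(1)>0$, they show that $q$ is Schur stable. ∎

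It remains to keep a tanh network bounded away from the steady states. For this purpose, we use a limiter with two hidden layers. Fix $0<a<b<\bar a$ and finitely many unit vectors $\omega_j$ such that $\|u\|>\bar a$ implies $\omega_j^\top u>b$ for some $j$. For $\varepsilon>0$, define $\ell^\varepsilon:\mathbb R^m\to\mathbb R^m$ by
$$w_i=\tanh(\varepsilon u_i),\qquad s_j=\tanh\frac{\omega_j^\top u-b}\varepsilon,\qquad \Gamma=\sum_j(1+s_j),$$
$$\ell^\varepsilon_i(u)=\frac{\tanh(w_i+\Gamma/\varepsilon)+\tanh(w_i-\Gamma/\varepsilon)}{2\varepsilon}.$$

**Lemma 5.** *(i) For small $\varepsilon$, $\|\ell^\varepsilon\|_\infty\le\bar a$.*

*(ii) Propagate the intervals given by $|u_i|\le a$ and $|\omega_j^\top u|\le a$. After a positive rescaling of the input and output of each neuron, the weights do not depend on $\varepsilon$, and each slope interval shrinks to a point as $\varepsilon\to0$. With these limit slopes, the network acts as the identity on increments. In particular, $(\ell^\varepsilon)'\to I$ uniformly on $\|u\|\le a$.*

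**Proof.** (i) The addition formulas give
$$\ell_i^\varepsilon(u)=\frac{\sinh2w_i}{\varepsilon\,(\cosh2w_i+\cosh(2\Gamma/\varepsilon))}.$$
Hence $|\ell_i^\varepsilon(u)|\le|\tanh w_i|/\varepsilon\le|u_i|$, which settles the case $\|u\|\le\bar a$. Otherwise $\Gamma\ge1$, and $|\ell_i^\varepsilon(u)|\le\sinh(2)/(\varepsilon\cosh(2/\varepsilon))\to0$.

(ii) We rescale the three kinds of neurons as follows.

- For $w_i$, we use the input $\Delta u_i$ and the output $\hat w_i=\Delta w_i/\varepsilon$. The slopes tend to $1$.
- For $s_j$, we use the input $\omega_j^\top\Delta u$ and the output $\hat s_j=\Delta s_j/\varepsilon^2$. The rescaled slopes lie in $[0,4\varepsilon^{-3}e^{-2(b-a)/\varepsilon}]$ and tend to $0$.
- In the second layer, we divide inputs and outputs by $\varepsilon$, so the inputs become $\hat w_i\pm\sum_j\hat s_j$. Since $0<1+s_j\le2e^{-2(b-a)/\varepsilon}$, the unscaled input intervals shrink to $\{0\}$, and the slopes tend to $1$.

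The increment of $\ell^\varepsilon_i$ is the mean of two rescaled outputs of the second layer. With the limit slopes, it equals $\Delta u_i$. ∎

**Proof of Theorem 2.** Theorem 1 gives the lower bound. For the upper bound, let $\bar a>a>\gamma/h(k_\xi\mathcal R)$, and choose $c$ with $\tau-c\in\Theta$ and $|c|<a\,h(k_\xi\mathcal R)$. Lemma 1(ii) provides a smooth $g$ with $\|g\|_\infty<a$ and $\operatorname{div}g=c$ on $k_\xi\mathcal R$.

The matrices $G(r)=g'(k_\xi r)k_\xi$, $r\in\mathcal R$, form a compact set and satisfy $\operatorname{tr}(k_\xi^{-1}G(r))=c$. Lemma 4 yields continuous stabilizing gains $K(r)$ with $K(r)M=G(r)$. We approximate $K(r)$ uniformly on $\mathcal R$ by a polynomial $\hat K(r)$ and set
$$\kappa_0(x)=g(k_\xi Cx)+\hat K(Cx)(I-MC)x.$$
Since $(I-MC)M=0$, we have, for $r\in\mathcal R$,
$$\|\kappa_0(Mr)\|<a,\qquad \kappa_0'(Mr)=K(r)+\big(\hat K(r)-K(r)\big)(I-MC).$$
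Schur stability is an open condition and $\mathcal R$ is compact. Hence $\kappa_0$ holds $\mathcal R$ if $\hat K$ is close enough to $K$.

On compact sets, tanh networks with one hidden layer approximate any $C^1$ map uniformly together with its first derivatives (Hornik, 1991). Thus some such network $\kappa_1$ holds $\mathcal R$ and satisfies $\|\kappa_1(Mr)\|<a$ on $\mathcal R$. By Lemma 5, for small $\varepsilon$, the network $\ell^\varepsilon\circ\kappa_1$ holds $\mathcal R$ and has amplitude at most $\bar a$. It has three hidden layers. ∎

**Remark 1.** Theorem 2 prescribes no convergence rate, region of attraction, or number of neurons. The construction uses large gains transverse to the steady states and may place poles close to the unit circle. Any such additional requirement can only increase the necessary amplitude.

### 3.3. How far the certificate can be improved

We now compare the exact limit with the best that (1) can certify.

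**Theorem 3.** *Suppose Assumption 1 holds.*

*(i) Let $\mathcal E$ be an ellipsoid, and write $k_\xi\mathcal E=\{v\mid\|S(v-v_0)\|\le1\}$ with $S=S^\top\succ0$. Then*
$$\frac{\gamma}{\pi\operatorname{tr}S}\le a_*(\mathcal E)\le a_{\rm LMI}(\mathcal E)\le\frac\gamma{\operatorname{tr}S}.$$
*If $k_\xi\mathcal E$ is a ball, in particular if $m=1$, then $a_*(\mathcal E)=a_{\rm LMI}(\mathcal E)=\gamma/\operatorname{tr}S$.*

*(ii) For every centrally symmetric convex body $\mathcal R$, $a_{\rm LMI}(\mathcal R)\le\pi\sqrt m\,a_*(\mathcal R)$.*

*(iii) If $\gamma>0$ and $k_\xi\mathcal R$ is the unit ball of the $1$-norm, then $a_{\rm LMI}(\mathcal R)\ge\frac12\sqrt m\,a_*(\mathcal R)>0$.*

**Proof.** *Upper bound in (i).* Let $r_0$ be the center of $\mathcal E$ and $\bar a>a>\gamma/\operatorname{tr}S$. Choose $c$ with $|c|<a$ and $\tau-c\operatorname{tr}S\in\Theta$. Lemma 4 gives a stabilizing $K$ with $KM=cSk_\xi$. We take
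$$\kappa(x)=\ell^\varepsilon\big(K(x-Mr_0)\big),\qquad Q=k_\xi^\top S^2k_\xi,$$
with the intervals of Lemma 5(ii). For small $\varepsilon$, the amplitude is at most $\bar a$.

Each row of the first layer has the form $W_j^0=\mu\,\omega^\top K$, with a unit vector $\omega$, a factor $\mu\in\{\varepsilon,1/\varepsilon\}$, and $d_j=\mu a$. The second term in (1b) therefore equals $\mu^2c^2<d_j^2$. We pick $P\succ0$ with $J(K)^\top PJ(K)\prec P$ and scale it up until (1b) holds. This choice is independent of $\varepsilon$.

To verify (1a), we use the rescaled variables $\hat v,\hat w$ of Lemma 5(ii). The rescaling only multiplies each $\lambda_j$ by a positive number. Let $\sigma_j$ be the limit slopes, and give all rescaled multipliers the same value $\lambda$. As $\varepsilon\to0$, the quadratic form in (1a) converges to
$$\|\tilde Ae+\tilde Bu\|_P^2-\|e\|_P^2-2\lambda\sum_j(\hat w_j-\sigma_j\hat v_j)^2.$$
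Where the sum vanishes, $\hat w$ is determined by $e$, and the form equals $\|J(K)e\|_P^2-\|e\|_P^2$. This is negative for $e\ne0$. By Finsler's lemma, the limit form is negative definite for some large $\lambda$. Hence (1a) holds for small $\varepsilon$, and $a_{\rm LMI}(\mathcal E)\le\bar a$.

*Lower bound in (i).* By Theorem 1, it suffices to show that
$$h(k_\xi\mathcal E)\le\min\Big\{\pi\operatorname{tr}S,\ \sqrt{m\operatorname{tr}S^2}\Big\},\tag{5}$$
since the second term equals $\operatorname{tr}S$ for a ball. We may assume that $v_0=0$ and $S=\operatorname{diag}(S_i)$.

The box $|v_i|\le l_i:=(S_i\operatorname{tr}S)^{-1/2}$ lies in the ellipsoid. Let $f=\prod_i\cos^2(\pi v_i/(2l_i))$ on this box and $f=0$ elsewhere. The Cauchy–Schwarz inequality gives
$$\Big(\frac{\int\|\nabla f\|}{\int f}\Big)^2\le\frac{\int_{f>0}\|\nabla f\|^2/f}{\int f}=\sum_i\frac{\pi^2}{l_i^2}=(\pi\operatorname{tr}S)^2.$$
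For the second term in (5), we take $f(v)=\psi(\|Sv\|)$ with nonincreasing Lipschitz functions $\psi$ that vanish beyond $1$ and tend to the indicator of $[0,1)$. The ratio tends to $m$ times the mean of $\|S\omega\|$ over the unit sphere. This mean is at most $\sqrt{\operatorname{tr}S^2/m}$.

*(ii)* By John's theorem (John, 1948), there is an ellipsoid $\mathcal E\subseteq\mathcal R$ whose dilation by $\sqrt m$ about its center contains $\mathcal R$. With $S$ the shape matrix of $k_\xi\mathcal E$, part (i) gives
$$a_{\rm LMI}(\mathcal R)\le\frac{\sqrt m\,\gamma}{\operatorname{tr}S}\le\pi\sqrt m\,a_*(\mathcal E)\le\pi\sqrt m\,a_*(\mathcal R).$$

*(iii)* If $\mathcal E\supseteq\mathcal R$, then $k_\xi\mathcal E$ contains the standard basis vectors and their negatives. By the triangle inequality, every column of $S$ has norm at most one, so $\operatorname{tr}S^2\le m$. Theorem 1 and (5) give $a_{\rm LMI}(\mathcal R)\ge\gamma/m$.

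On the other hand, let $\psi$ be the odd function with $\psi'(s)=\max\{0,1-|s|/2\}$, so that $|\psi|\le1$. The field $g_i(v)=\psi(mv_i)/\sqrt m$ has amplitude one. For $\|v\|_1\le1$,
$$\operatorname{div}g(v)\ge\sqrt m\sum_i\Big(1-\frac{m|v_i|}2\Big)\ge\frac{m^{3/2}}2.$$
Lemma 1(i) gives $h(k_\xi\mathcal R)\ge m^{3/2}/2$, and $h(k_\xi\mathcal R)$ is finite because $\mathcal R$ has interior points. Theorem 2 now yields $0<a_*(\mathcal R)\le2\gamma/m^{3/2}$. ∎

Theorem 3 compares optimal networks, and it does not claim that (1) is tight for a given trained network. It shows that, under Assumption 1, richer multipliers and Lyapunov functions can dilate the best achievable ellipsoid of references by at most $\pi$, in any dimension. Larger gains require sets that are not ellipsoids.

## 4. Examples

In this section, we evaluate the limit for two plants and show that the rank conditions in Assumption 1 cannot simply be dropped.

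**Inverted pendulum.** Pauli et al. (2020) consider the linearized dynamics $\ddot\vartheta=\frac gL(\vartheta+u)-c\dot\vartheta$, with gravitational acceleration $g$, length $L=0.5$, friction constant $c$, sampling time $T_s=0.02$, and $k_\xi=1$. We take the angle as the output, as their discussion indicates, and we use the forward Euler scheme. Then
$$p_0(z)=(z-1)\Big((z-1)^2+cT_s(z-1)-T_s^2\tfrac gL\Big)+T_s^2\tfrac gL.$$
Hence $\delta=T_s^2g/L\in(0,8)$, $\tau=-1$ and $\gamma=5/2$. Theorem 3(i) gives $a_*([-\bar r,\bar r])=5\bar r/2$.

Their network imitates a controller bounded by one. In our discretization, networks of amplitude one can hold $[-\bar r,\bar r]$ for every $\bar r<0.4$ and for no $\bar r>0.4$, whatever their size. For comparison, they certify $\bar r=0.2$ for their trained network, whose amplitude is not reported.

**Unstable channels with delay.** Consider $m$ copies of $y_{k+1}=2y_k+u_{k-3}$ with $k_\xi=I$. All controllability indices equal four, and $p_0(z)=\big((z-1)(z-2)z^3+1\big)^m$. Thus $\delta=1$, $\tau=-m$ and $\gamma=7m/2$. The hypotheses of Theorem 3(iii) are therefore met in every dimension.

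**Plants with two states and two outputs.** Let $B=C=I_2$ and $k_\xi=cI_2$, so that both controllability indices equal one. Then
$$p_K(z)=\prod_\mu\big((z-\mu)(z-1)+c\big),$$
where $\mu$ runs over the eigenvalues of $A+K$.

For $c=-1$, we have $\delta=1$. The roots of each factor satisfy $(1-z_1)(1-z_2)=-1$, which is impossible if both $1-z_i$ have positive real part. No reference can be held, so Theorem 2 fails without the rank conditions.

For $c=3$, we have $\delta=9<2^4$, and a factor with real $\mu$ is Schur stable exactly if $-5/2<\mu<-2$. Let
$$A=\begin{bmatrix}-9/4&-1\\1/50&-9/4\end{bmatrix},\qquad \kappa(x)=\frac1N\begin{bmatrix}\frac25\sin(Nx_1)\\[2pt]\frac1{100}\sin(2Nx_1)\end{bmatrix}.$$
This controller is a corrugation in the sense of convex integration (Gromov, 1986). The matrix $A+\kappa'(x)$ has the double eigenvalue $-\frac94+\frac15\cos(Nx_1)$, so $\kappa$ holds every compact set. Letting $N\to\infty$ gives $a_*=0$. By the last paragraph of the proof of Theorem 2, the same infimum is obtained with tanh networks.

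In contrast, $A$ has the eigenvalue $-9/4+i/\sqrt{50}$, whose factor is $z^2+c_1z+c_0$ with $c_1=5/4-i/\sqrt{50}$ and $c_0=3/4+i/\sqrt{50}$. If both roots were in the closed unit disc, the Schur–Cohn test would give $|c_1-\bar c_1c_0|\le1-|c_0|^2<7/16$. However,
$$|c_1-\bar c_1c_0|^2>(5/16)^2+9/50>(7/16)^2.$$
Thus $\tilde A$ has spectral radius greater than one, and all stabilizing gains satisfy $\|K\|\ge c_*$ for some $c_*>0$.

Now let a network $\kappa$ satisfy (1) on an ellipsoid containing a disc of radius $\bar r$. The inequality in (2) is convex in the gain, so the mean of $\kappa'$ over the disc is stabilizing. By the divergence theorem, this mean has norm at most $2\|\kappa\|_\infty/\bar r$. Hence, on this disc,
$$a_{\rm LMI}\ge c_*\bar r/2>0=a_*.$$
For this plant, the certificate can be improved by an infinite factor, even on discs.

## 5. Conclusion

We showed that offset-free tracking with a bounded $C^1$ state-feedback controller and a fixed integrator obeys an isoperimetric inequality. Under Assumption 1, this inequality is the only obstruction, and tanh networks approach it. In that case, the LMIs of Pauli et al. (2020) lose nothing for one output, at most a factor $\pi$ on ellipsoids, and a factor of order $\sqrt m$ on the worst symmetric convex sets.

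We have not determined the best constant for ellipsoids, which lies in $[1,\pi]$. The exact limit also remains open for plants that violate the rank conditions, for a prescribed convergence rate, and for nonsmooth activation functions.
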